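# Root-n Inference for an Edge in Discrete Graphical Models with a Small Unknown Separator

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for an edge of a high-dimensional graphical model usually rest on consistent estimates of the node-conditional distributions, and hence on a parametric model with sparse neighborhoods. We show that for discrete data a small separator can replace both assumptions. Consider two binary nodes with a constant interaction $\theta$, and $p$ further nodes with a finite alphabet. We assume an average overlap condition, and that some unknown set of at most $k$ nodes separates the two endpoints once their edge is removed. The distribution is otherwise arbitrary, so neither node-conditional distribution need be estimable. For bounded $k$ and alphabet size, and $\log p=o(n)$, we prove that the minimax rate for $\theta$ is $n^{-1/2}+(\log p)/n$. When $\log p=o(\sqrt n)$, our estimator is asymptotically normal and gives uniformly valid confidence intervals. This estimator is not computationally efficient. A second one attains the rate $n^{-1/2}$ in polynomial time when, in addition, $p$ is polynomial in $n$.

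## 1 Introduction

An edge of an undirected graphical model records a dependence that survives adjustment for all other variables. To decide whether an estimated edge is real, one needs its sampling distribution. Wang and Kolar [2016] studied this problem in exponential family graphical models [Yang et al., 2015]. Their procedure tolerates mistakes in the selected neighborhoods of the two endpoints. It still needs those neighborhoods to be sparse, correctly modeled and consistently estimated. We ask whether anything beyond the edge itself has to be estimable.

Let $X,Y\in\{-1,1\}$ be the variables at the endpoints and let $Z\in[q]^p$ collect the others. We consider distributions of the form
$$
P(x,y,z)=e^{\theta xy}\,\varphi(x,z_A,z_S)\,\psi(y,z_B,z_S),\qquad |S|\le k. \tag{1}
$$
The partition $(A,S,B)$ of $[p]$ is unknown, and $\varphi,\psi$ are arbitrary nonnegative functions.

Every Ising model has this form. By Menger's theorem, $k$ can be taken to be the largest number of internally disjoint paths between the endpoints, not counting their edge. This number never exceeds either degree and can be far smaller. It is at most two in an outerplanar graph, whatever the degrees. It is also small when the endpoints lie in two dense modules that communicate through a few nodes. Model (1) further allows interactions of every order on each side. For example, $\mathbb E[X\mid Z]$ can be any function from $[q]^p$ to $\{\pm\frac12\}$, and so cannot be learned when $q^p\gg n$.

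Put
$$
\lambda=k\log p+q^{2k}\log n,\qquad \Lambda=k\lambda .
$$
Under an overlap condition and $\Lambda=o(n)$, we construct an estimator with error $O_P(n^{-1/2}+\Lambda/n)$. After studentization it is asymptotically standard normal if $\Lambda=o(\sqrt n)$. For $p\ge k^3$ we also prove a lower bound of order $\min\{1,\ n^{-1/2}+(k\log p+q^{k/2})/n\}$.

For bounded $k$ and $q$ the two bounds match, and the matching lower bound comes from Ising models of bounded degree. Thus, given a bounded separator, dropping both sparsity and the parametric model costs nothing in the rate.

**Related work.** Two lines of research are relevant. The first is high-dimensional inference. Ren et al. [2015] found the minimax rate for an entry of a sparse Gaussian precision matrix. Wang and Kolar [2016], Yang et al. [2018] and Yu et al. [2020] treat non-Gaussian pairwise models with sparse nuisance parameters. In regression and treatment effect problems, one of the two nuisance functions may be dense if the other is sparse [Bradic et al., 2022, Liu et al., 2023]. In (1), both may be impossible to estimate. Some structure is necessary, because unrestricted conditional independence testing is impossible with continuous covariates [Shah and Peters, 2020]. Theorem 6 gives a discrete counterpart.

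The second line uses separators to learn graphs [Anandkumar et al., 2012, Bresler et al., 2013, Wu et al., 2013]. The closest work is that of Wu et al. [2013], who minimize over candidate separators and maximize over additional conditioning sets. They allow approximate separators, which we do not, and their goal is structure recovery. Applied to estimation, their idea gives the rate $\sqrt{\log(np)/n}$ for bounded $k$ and $q$, and we use it for our pilot. To our knowledge, neither the parametric rate nor a limit distribution was known under (1).

Several of our tools are borrowed. The selection rule below also resembles that of Goldenshluger and Lepski [2011]. Weighting predictors by description length follows Barron and Cover [1991]. Our convex objective is related to Q-aggregation and its dual [Dai et al., 2012, 2018]. Closing a class of predictors under simple corrections is the idea behind multiaccuracy [Hébert-Johnson et al., 2018]. The new ingredient is an operation that erases variables from a predictor. It yields residuals that are almost the same for all candidate separators, yet depend on only one side of the true separator.

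**Notation.** We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the unnormalized Euclidean norm. The integers $p,q\ge2$ and $k\ge1$ may depend on $n$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constant $\tau$ of Assumption 2. Asymptotic statements hold along every sequence of distributions satisfying the assumptions, and are therefore uniform. A *$U$-cell* is the set of observations sharing a value of $Z_U$. The projection $\Pi_U$ replaces each entry of a vector by its mean over its $U$-cell. A vector computed from the data is *equivariant* if permuting the observations permutes its entries in the same way.

## 2 Methodology

We observe $2n$ independent copies of $(X,Y,Z)$. The procedure takes $k$ and $\tau$ as inputs and has three steps. Set $M=\frac12\log(1/\tau)$.

We use one selection rule repeatedly. Given numbers $t(U)$ for $|U|\le 2k$, let
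$$
\operatorname{sel}(t)\in\arg\min_{|U|\le k}\ \max_{|V|\le k}|t(U\cup V)-t(U)| .
$$
Comparing $\widehat U=\operatorname{sel}(t)$ and $S$ with $\widehat U\cup S$ gives
$$
|t(\widehat U)-t(S)|\le 2\max_{|V|\le k}|t(S\cup V)-t(S)|. \tag{2}
$$

**Step 1: remove most of the edge.** Let $P_U$ be the probability table of $(X,Y,Z_U)$, and define
$$
F_\pm(U)=\sum_u \frac{P_U(1,\pm1,u)\,P_U(-1,\mp1,u)}{P(Z_U=u)},
$$
where empty cells contribute zero. Compute the plug-in estimates $\widehat F_\pm(U)$ from the first $n$ observations. Let $\theta_{\rm MH}(U)=\frac14\log(\widehat F_+(U)/\widehat F_-(U))$, truncated to $[-M,M]$ and set to zero if undefined. This is the estimator of Mantel and Haenszel [1959]. The pilot is $\widetilde\theta=\theta_{\rm MH}(\operatorname{sel}(\theta_{\rm MH}))$.

Retain each of the other $n$ observations independently with probability $\exp(-\widetilde\theta X_iY_i-M)$. Given $\widetilde\theta$ and their number $m$, the retained observations are independent with law
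$$
P_\eta\propto e^{\eta xy}\varphi\psi,\qquad \eta=\theta-\widetilde\theta .
$$
Steps 2 and 3 use only these observations. We write $\mathbf X,\mathbf Y\in\{\pm1\}^m$ for their endpoint values.

**Step 2: compute residuals.** Set
$$
\varepsilon=\tau^2/24,\qquad \beta=\tau^4/6000,\qquad K=\frac{1+\varepsilon}{1-\varepsilon},\qquad W=C_1\lambda,
$$
where $C_1=C_1(\tau)$ is specified in the appendix. Let $\operatorname{cl}$ denote clipping to $[-K,K]$, and let $\mathbb G=n^{-1}\mathbb Z\cap[-6,6]$.

A *program* $c$ is a finite sequence of instructions. It produces a function $f_c:[q]^p\to\mathbb R$ and a set $L_c$ of *live* variables, such that $f_c$ depends only on $z_{L_c}$. The empty program has $f=0$ and $L=\emptyset$.

An instruction $\iota=(U,R,\chi_1,\chi_2,g)$ consists of disjoint sets $U,R\subseteq[p]$, maps $\chi_1,\chi_2:[q]^U\to[q]^R$, and a map $g:[q]^U\to\mathbb G$. It performs the update
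$$
f(z)\leftarrow g(z_U)+\tfrac12\operatorname{cl}f(z^{(1)})+\tfrac12\operatorname{cl}f(z^{(2)}),\qquad L\leftarrow (L\setminus R)\cup U,
$$
where $z^{(l)}$ is $z$ with $z_R$ overwritten by $\chi_l(z_U)$. So an instruction can add a function of $z_U$, and it can erase the variables in $R$. Its length is
$$
|\iota|=2+(|U|+|R|)\log(2p)+q^{|U|}\big(2|R|\log q+\log|\mathbb G|\big).
$$
The length $|c|$ of a program is the sum of the lengths of its instructions.

Identify $f_c$ with the vector $(f_c(Z_i))_{i\le m}$. For $|U|\le2k$, define
$$
w_U(c)=e^{-2|c|-W|L_c\setminus U|},\qquad
G_U(h)=\beta\Big(1+\frac1\varepsilon\Big)\|h-\mathbf X\|^2+\log\sum_c w_U(c)\,e^{-\beta\|h-f_c\|^2}.
$$
Thus live variables are charged unless they belong to $U$. The function $G_U$ is strongly convex. Let $h_U$ be its minimizer over $[-K,K]^m$, and put
$$
r_U=\varepsilon^{-1}(I-\Pi_U)(h_U-\mathbf X).
$$
Define $s_U$ in the same way from $\mathbf Y$.

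**Step 3: correct the pilot.** Let
$$
T(U)=\langle r_U,s_U\rangle,\qquad D=\sum_i r_{\emptyset,i}\,s_{\emptyset,i}X_iY_i,\qquad Q=\sum_i r_{\emptyset,i}^2\,s_{\emptyset,i}^2 .
$$
The estimator and its standard error are
$$
\widehat\theta=\widetilde\theta+T(\operatorname{sel}(T))/D,\qquad \widehat{\rm se}=\sqrt Q/D. \tag{3}
$$
They may be defined arbitrarily if $D\le0$.

Here is an informal account of why this works. The pilot loses a factor $\sqrt{\log p}$ because it compares about $p^k$ noisy statistics. That loss disappears if the statistics share almost all of their noise, which happens if the residuals barely change with $U$. On the other hand, $T(S)$ is centered under $P_0$ if $r_S$ and $s_S$ are computed from opposite sides of $S$. A flexible regression generally destroys this property, because it uses variables in $B$ as proxies for $Z_S$ and combines them nonlinearly with variables in $A$.

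The erasing instruction reconciles the two requirements. Once $U\supseteq S$, a program that reads the wrong side is outweighed by a program that erases those variables. Meanwhile, changing $U$ changes $G_U$ by only $O(\Lambda)$, so strong convexity keeps the residuals in place.

## 3 Theoretical Properties

We make two assumptions.

**Assumption 1 (Separator).** *The distribution $P$ has the form (1).*

**Assumption 2 (Overlap).** *For a constant $\tau>0$, we have $\mathbb E\big[\min_{x,y}P(x,y\mid Z)\big]\ge\tau$.*

Assumption 2 is an average condition on the two endpoints. It places no lower bound on the probabilities of configurations of $Z$. It implies that some $z$ has all four conditional probabilities at least $\tau$. The log odds ratio at that $z$ is $4\theta$, so $\theta$ is identified and $|\theta|\le M$.

Theorems 3–5 suppose that both assumptions hold and that $\Lambda=o(n)$. The first concerns Step 1.

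**Theorem 3.** *There is $C_0=C_0(\tau)$ such that, with probability tending to one, $n\eta^2\le C_0\lambda$ and $m\ge\tau n/2$.*

The next result gives the two properties of Step 2 described above.

**Theorem 4.** *For large $n$, the following hold for all sets $U,U'$ of size at most $2k$.*

*(i) For every data set, $\|r_U\|_\infty\le8/\varepsilon$ and $\|r_U-r_{U'}\|^2\lesssim\Lambda$.*

*(ii) If $U\supseteq S$, there is an equivariant function $r^\circ_U$ of $(X_i,Z_{i,A\cup U})_{i\le m}$ with $\Pi_Ur_U^\circ=0$ and $\|r_U^\circ\|_\infty\le8/\varepsilon$. Under sampling from $P_0$, it satisfies $\|r_U-r_U^\circ\|\lesssim 1/n$ with probability at least $1-e^{-W/4}$.*

*The same holds for $s_U$, with $(Y,B)$ in place of $(X,A)$.*

The bound in (i) is on a sum of $m\asymp n$ squares, so the residuals are very close. We can now state the main result.

**Theorem 5 (Asymptotic Normality).** *With probability tending to one, $\widehat{\rm se}\asymp n^{-1/2}$. On a possibly enlarged probability space there is a standard normal variable $N$ such that*
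$$
\widehat\theta-\theta=\widehat{\rm se}\cdot N+o_P(n^{-1/2})+O_P(\Lambda/n).
$$
*In particular, if $\Lambda=o(\sqrt n)$, then the coverage of $\widehat\theta\pm z_{1-\alpha/2}\,\widehat{\rm se}$ tends to $1-\alpha$ uniformly over all distributions satisfying Assumptions 1 and 2.*

Here $z_{1-\alpha/2}$ is the standard normal quantile. The theorem does not require $\operatorname{sel}(T)$ to be a separator. The next result shows that restrictions on both $\log p$ and $q^k$ are unavoidable.

**Theorem 6 (Lower Bound).** *Let $\tau\le1/8$ and $p\ge k^3$. There is an absolute constant $c>0$ such that, for every estimator $\bar\theta$, some $P$ satisfying Assumptions 1 and 2 has*
$$
\mathbb P\Big(|\bar\theta-\theta|\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac{k\log p+q^{k/2}}n\Big\}\Big)\ge0.1 .
$$

For bounded $k$ and $q$, and $\log p=o(n)$, the minimax rate in probability is therefore $n^{-1/2}+(\log p)/n$.

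For fixed $q$ and $\delta>0$, Theorem 5 also gives normality when $k\le(\frac14-\delta)\log_qn$ and $k^2\log p=o(\sqrt n)$. Theorem 6 rules out the parametric rate when $k\ge(1+\delta)\log_q n$. The largest admissible separator thus has order $\log n$, although we do not determine the constant.

We know of no polynomial-time implementation of Step 2. For polynomially large $p$, the parametric rate alone can be obtained more cheaply.

**Theorem 7.** *Fix $k,q,\tau$ and $C$, and let $p\le n^C$. There is an estimator computable in time polynomial in $n$ whose error is $O_P(n^{-1/2})$ under Assumptions 1 and 2.*

## 4 Examples

We specialize Theorem 5 to the two discrete models studied by Wang and Kolar [2016]. Write $a,b$ for the endpoints.

**Corollary 8.** *Suppose that $\log p=o(\sqrt n)$ and that a fixed number $k$ of nodes separates $a$ from $b$ once their edge is removed. In each of the following models there are uniformly valid asymptotic confidence intervals for $\theta_{ab}$ of length $O_P(n^{-1/2})$.*

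*(i) Ising models in which $\theta_{ab}$ is bounded and, with probability bounded away from zero, the two fields $\theta_{aa}+\sum_j\theta_{aj}Z_j$ and $\theta_{bb}+\sum_j\theta_{bj}Z_j$ both lie in a fixed bounded interval.*

*(ii) Poisson graphical models with nonpositive interactions, node parameters bounded above, and $\sum_z\min_{i,j\in\{0,1\}}P(X_a=i,X_b=j,Z=z)\ge\tau$.*

Neither case restricts the degrees, the eigenvalues of the Fisher information, or the minimum edge strength.

## 5 Conclusion

In discrete graphical models with overlap, a bounded unknown separator is enough for inference on an edge at the same rate as in Ising models of bounded degree. The rest of the distribution need not be sparse, parametric or estimable. Three questions remain open: the exact dependence on a growing $k$, the smallest attainable variance, and whether the normal limit can be reached in polynomial time.

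## Appendix

### A Proof of Theorem 3

If $U\supseteq S$, summing (1) over the variables outside $U$ gives $P_U(x,y,u)=e^{\theta xy}\varphi_U(x,u)\psi_U(y,u)$. Hence $F_+(U)=e^{4\theta}F_-(U)$, and this identity holds cell by cell. By Cauchy–Schwarz and Assumption 2,
$$
F_\pm(U)\ge\Big(\sum_u\min_{x,y}P_U(x,y,u)\Big)^2\ge\tau^2 .
$$
The partial derivatives of $F_\pm$ with respect to the table entries lie in $[-1,1]$, so $F_\pm$ is 1-Lipschitz in $\ell_1$. A variance bound and McDiarmid's inequality show that, with probability at least $1-e^{-t}$,
$$
\|\widehat P_U-P_U\|_1\le2\sqrt{q^{|U|}/n}+\sqrt{2t/n}. \tag{4}
$$
There are at most $(p+1)^k\le e^{2\lambda}$ sets $V$ with $|V|\le k$. Taking $t=3\lambda$ gives $\max_V|\theta_{\rm MH}(S\cup V)-\theta|\lesssim\sqrt{\lambda/n}$ with probability tending to one. Now apply (2).

The retention probabilities lie in $[\tau,1]$, which gives the bound on $m$. ∎

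The last observation also gives $P_\eta\ge\tau P$ pointwise. So $P_\eta$ satisfies Assumption 2 with constant $\tau^2$.

### B Proof of Theorem 4

**Preliminaries.** Summing first over $\chi_1,\chi_2,g$ and then over $U,R$ gives $\sum_\iota e^{-|\iota|}\le e^{-2}(1+\frac1{2p})^{2p}\le\frac12$. Therefore
$$
\sum_ce^{-|c|}\le2. \tag{5}
$$
For large $n$ we have $q\le n$. Instructions with $|U|\le2k$ then satisfy $|\iota|\le C_2\lambda\max(1,|R|)$ for an absolute constant $C_2$. Take $C_1=4C_0+4C_2+10$, so that
$$
2|\iota|\le\tfrac12W\max(1,|R|). \tag{6}
$$
Since $K\le3$, all programs satisfy $|f_c|\le9$, and $G_U$ is smooth. The function $G_U(h)-(\beta/\varepsilon)\|h\|^2$ is an affine function plus a log-sum-exp of affine functions, so it is convex. Consequently
$$
G_U(h)\ge G_U(h_U)+(\beta/\varepsilon)\|h-h_U\|^2\qquad\text{for }h\in[-K,K]^m. \tag{7}
$$

**Part (i).** The sup-norm bound follows from $\|h_U-\mathbf X\|_\infty\le4$. We have $0\le G_U-G_\emptyset\le2kW$. Adding (7) for $U$ at $h_\emptyset$ to (7) for $\emptyset$ at $h_U$ yields
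$$
\|h_U-h_\emptyset\|^2\lesssim\Lambda. \tag{8}
$$

It remains to control the projection $\Pi_U$. Write $h=h_U$, and let $\mu(c)\propto w_U(c)e^{-\beta\|h-f_c\|^2}$ be a probability distribution on programs. Put
$$
\bar f=\mathbb E_\mu f_c,\qquad \widetilde f=\mathbb E_\mu\operatorname{cl}f_c,\qquad
\Delta_c=\|f_c-\operatorname{cl}f_c\|^2+\|\Pi_U(h-\operatorname{cl}f_c)\|^2 .
$$
Extend $c$ to $c'$ by one instruction with the given $U$ and with $R=\emptyset$. On each nonempty cell, let its $g$ be the grid point nearest to the mean of $h-\operatorname{cl}f_c$. Since $h\in[-K,K]^m$,
$$
\|h-f_{c'}\|^2\le\|h-\operatorname{cl}f_c\|^2-\|\Pi_U(h-\operatorname{cl}f_c)\|^2+1\le\|h-f_c\|^2-\Delta_c+1 .
$$
By (6), $\mu(c')\ge\mu(c)e^{-W+\beta(\Delta_c-1)}$. The map $c\mapsto c'$ is injective, so $\sum_c\mu(c')\le1$. Jensen's inequality now gives
$$
\|\bar f-\widetilde f\|^2+\|\Pi_U(h-\widetilde f)\|^2\le\mathbb E_\mu\Delta_c\le1+W/\beta. \tag{9}
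$$

The gradient of $G_U$ at $h$ is $(2\beta/\varepsilon)\{h-\mathbf X-\varepsilon(\mathbf X-\bar f)\}$. Optimality over the box therefore means that $h=\operatorname{cl}(\mathbf X+\varepsilon(\mathbf X-\bar f))$. The vector $\mathbf X+\varepsilon(\mathbf X-\widetilde f)$ already lies in the box, because $1+\varepsilon+\varepsilon K=K$. As clipping is a contraction,
$$
h-\mathbf X=\varepsilon(\mathbf X-\widetilde f)+\xi,\qquad\|\xi\|\le\varepsilon\|\bar f-\widetilde f\| .
$$
It follows that $h-\widetilde f=(1+\varepsilon)(\mathbf X-\widetilde f)+\xi$. Together with (9), these identities give
$$
\|\Pi_U(h_U-\mathbf X)\|^2\lesssim\lambda,\qquad\|r_U-(\mathbf X-\widetilde f)\|^2\lesssim\lambda. \tag{10}
$$
Part (i) follows from (8) and (10).

We record one more bound. The empty program contributes at least $e^{-9\beta m}$ to the normalizing constant of $\mu$. By (5), $\mathbb E_\mu e^{|c|}\le2e^{9\beta m}$, and hence
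$$
\mathbb E_\mu|c|\le9\beta m+1. \tag{11}
$$

**Part (ii).** We first show that, for $t\in[-3,3]$ and independent identically distributed $\zeta,\zeta'\in[-3,3]$,
$$
\mathbb Ee^{-\beta(t-\zeta)^2}\le\exp\Big\{-\beta\,\mathbb E\big(t-\tfrac{\zeta+\zeta'}2\big)^2\Big\}. \tag{12}
$$
Let $v=\operatorname{Var}\zeta$ and $y=\beta\{(t-\mathbb E\zeta)^2-(t-\zeta)^2\}$. Then $\mathbb Ey=-\beta v$ and $|y|\le12\beta|\zeta-\mathbb E\zeta|\le1$. Using $e^y\le1+y+y^2$ and $\beta\le1/288$, we get
$$
\mathbb Ee^y\le1-\beta v+144\beta^2v\le e^{-\beta v/2}.
$$
This is (12), since $\mathbb E(t-\frac{\zeta+\zeta'}2)^2=(t-\mathbb E\zeta)^2+v/2$.

Call a program *near* if $L_c\subseteq A\cup U$, and *far* otherwise. Define $G_U^\circ$, $h_U^\circ$ and $r_U^\circ$ by restricting the sum in $G_U$ to near programs. These depend only on $\mathcal N=(X_i,Z_{i,A\cup U})_{i\le m}$. Inequality (7) holds for $G^\circ_U$ as well, and uniqueness of the minimizer gives equivariance. Write
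$$
\omega(c)=w_U(c)e^{-\beta\|h_U^\circ-f_c\|^2}.
$$

Fix a far program $c$ and let $R=L_c\cap(B\setminus U)\ne\emptyset$. Under $P_0$ and given $\mathcal N$, the vectors $Z_{i,R}$ are independent with laws $P_0(Z_R\in\cdot\mid Z_U=Z_{i,U})$. For each $u$ of positive probability, draw $\chi_1(u)$ and $\chi_2(u)$ independently from $P_0(Z_R\in\cdot\mid Z_U=u)$. Define them arbitrarily for other $u$. Let $c_\chi$ be $c$ followed by $(U,R,\chi_1,\chi_2,0)$.

For each $i$, the value $f_{c_\chi}(Z_i)$ is the average of two independent draws from the conditional law of $\operatorname{cl}f_c(Z_i)$. Clipping can only reduce the distance to $h_U^\circ$. Multiplying (12) over $i$ therefore gives
$$
\mathbb E\big[e^{-\beta\|h_U^\circ-f_c\|^2}\mid\mathcal N\big]\le\exp\big\{-\beta\,\mathbb E_\chi\|h_U^\circ-f_{c_\chi}\|^2\big\}\le e^{-\beta\|h_U^\circ-f_{c'}\|^2},
$$
where $c'$ is the program $c_\chi$ for a best choice of $\chi$ given $\mathcal N$.

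The program $c'$ is near, and it has $|R|$ fewer live variables outside $U$ than $c$. By (6), $w_U(c')\ge e^{W/2}w_U(c)$. The map $c\mapsto c'$ is injective, since deleting the last instruction recovers $c$. Hence
$$
\mathbb E\Big[\sum_{\rm far}\omega(c)\ \Big|\ \mathcal N\Big]\le e^{-W/2}\sum_{\rm near}\omega(c).
$$
By Markov's inequality, $G_U(h_U^\circ)\le G_U^\circ(h_U^\circ)+e^{-W/4}$ with probability at least $1-e^{-W/4}$. On this event,
$$
G_U^\circ(h_U^\circ)+\tfrac\beta\varepsilon\|h_U-h_U^\circ\|^2\le G_U^\circ(h_U)\le G_U(h_U)\le G_U(h_U^\circ)\le G_U^\circ(h_U^\circ)+e^{-W/4}.
$$
Finally, $e^{-W/4}\le n^{-2}$. ∎

### C Proof of Theorem 5

Condition on the first half of the data and on $m$, within the event of Theorem 3. We need three lemmas, all under sampling from $P_\eta$.

**Lemma 9.** *With probability tending to one, $\|r_S-r_S^\circ\|+\|s_S-s_S^\circ\|\lesssim1/n$ and $\max_{|V|\le k}|T(S\cup V)-T(S)|\lesssim\Lambda$.*

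*Proof.* We use the following fact. Let $v$ be a random vector with bounded entries and zero sum in each cell, whose law is invariant under permutations within cells. Then, for fixed $d$, we have $|\langle d,v\rangle|\lesssim\|d\|\sqrt t$ with probability at least $1-4e^{-t}$.

To see this, condition on the multiset of entries in each cell. The entries are then centered and negatively associated, because independent uniform permutations are negatively associated [Joag-Dev and Proschan, 1983]. For weights of one sign, the moment generating function of the weighted sum is thus at most the product of the marginal ones. Apply Hoeffding's bound to the positive and negative parts of $d$.

Work first under $P_0$, and let $U=S\cup V$. Since $\Pi_Ur_U^\circ=0$,
$$
\begin{aligned}
\langle r_U^\circ,s_U^\circ\rangle-\langle r_S^\circ,s_S^\circ\rangle
={}&\langle r_U^\circ-r_S^\circ,\ s_U^\circ\rangle+\langle(I-\Pi_U)r_S^\circ,\ s_U^\circ-s_S^\circ\rangle\\
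&+\langle\Pi_U(r_S^\circ-r_U^\circ),\ s_U^\circ-s_S^\circ\rangle .
\end{aligned}
$$
Given the values of $Z_U$, the data on the two sides are independent, and each side is exchangeable within $U$-cells. Apply the fact with $t=W$ to the first term, conditionally on the $X$ side. Apply it to the second term conditionally on the $Y$ side. Bound the third term by Cauchy–Schwarz.

On the events of Theorem 4(ii), both $\|r_U^\circ-r_S^\circ\|$ and $\|s_U^\circ-s_S^\circ\|$ are $O(\sqrt\Lambda)$, by Theorem 4(i). All three terms are then $O(\Lambda)$. Removing the superscripts changes the inner products by $o(1)$. After a union bound over $V$, the event $E$ on which the lemma fails has $P_0^m(E)\lesssim e^{2\lambda-W/4}$.

Let $\kappa$ be the cumulant generating function of $XY$ under $P_0$. Since $\kappa''\le1$,
$$
\mathbb E_0(dP_\eta/dP_0)^2=e^{\kappa(2\eta)-2\kappa(\eta)}\le e^{\eta^2}.
$$
By Cauchy–Schwarz, $P_\eta^m(E)\lesssim\exp(C_0\lambda/2+\lambda-W/8)$. This tends to zero by the choice of $C_1$. ∎

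**Lemma 10.** *With probability tending to one, $D\ge\tau^2m$.*

*Proof.* If $f,g$ take values in $[-1,1]$, the four numbers $(1-xf(z))(1-yg(z))$ are nonnegative and sum to four. The overlap of $P_\eta$ then gives $\mathbb E_\eta(1-Xf)(1-Yg)\ge4\tau^2$. Allowing values in $[-K,K]$ costs at most $6(K-1)\le24\varepsilon=\tau^2$, and the product then lies in $[-8,16]$.

By Hoeffding's inequality and (5), with probability at least $1-4/n$, all pairs of programs satisfy
$$
\sum_i\big(1-X_i\operatorname{cl}f_c(Z_i)\big)\big(1-Y_i\operatorname{cl}f_{c'}(Z_i)\big)\ge3\tau^2m-17\sqrt{m(|c|+|c'|+\log n)} .
$$
Average over the product of the two distributions $\mu$ associated with $\mathbf X$ and $\mathbf Y$ at $U=\emptyset$. By (10), the left side becomes $D+O(\sqrt{n\lambda})$. By (11) and Jensen's inequality, the right side is at least $(3\tau^2-17\sqrt{18\beta})m-o(n)$. Finally, $17\sqrt{18\beta}\le\tau^2$. ∎

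Now write $r=r_S^\circ$ and $s=s_S^\circ$, and let
$$
T^\circ=\sum_i r_is_i,\qquad D^\circ=\sum_i r_is_iX_iY_i,\qquad Q^\circ=\sum_i r_i^2s_i^2 .
$$
Summing over $S$-cells $u$ of size $m_u\ge2$, define
$$
D^*=\sum_u\frac{(\sum_{i\in u}r_iX_i)(\sum_{i\in u}s_iY_i)}{m_u-1},\qquad
\sigma^2=\sum_u\sigma_u^2,\qquad \sigma_u^2=\frac{(\sum_{i\in u}r_i^2)(\sum_{i\in u}s_i^2)}{m_u-1}.
$$
In cells of size one, $r_i=s_i=0$.

**Lemma 11.** *There is a standard normal variable $N$ such that*
$$
T^\circ=\sigma N+\eta D^*+O_P\big(q^k+\sqrt{n|\eta|}+n\eta^2\big).
$$
*Moreover, $D^\circ-D^*$ and $Q^\circ-\sigma^2$ are $O_P(q^k+\sqrt n+n|\eta|)$.*

*Proof.* We may assume $\eta\ge0$, by changing the sign of $Y$ while keeping $s$ fixed. Condition on the rows $(X_i,Z_{i,A\cup S})$ and on the multiset of rows $(Y_i,Z_{i,B})$ in each cell, labeling tied rows at random. By equivariance, every row carries a fixed value of $r$ or $s$. Thus $D^*$ and $\sigma$ are fixed.

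Only the matchings between the two kinds of rows remain random, and they are independent across cells. By (1), a matching has probability proportional to $e^{4\eta H}$, where $H$ is its number of pairs with $X=Y=1$.

*Coupling with a uniform matching.* Fix a cell. When $\eta=0$, the count $H_0$ is hypergeometric. It is therefore distributed as a sum of at most $m_u$ independent Bernoulli variables [Vatutin and Mikhailov, 1982]. Tilting multiplies the odds of each by $e^{4\eta}$. A monotone coupling gives $H_\eta=H_0+J$, where
$$
\operatorname{Var}J\le\mathbb EJ\le\eta m_u,\qquad\mathbb EJ=4\eta\operatorname{Var}H_0+O(\eta^2m_u).
$$
Independently of $(H_0,J)$, put each of the four classes of rows ($X=1$, $X=-1$, $Y=1$, $Y=-1$) in an independent uniformly random order. By a fixed rule on positions, form a matching with count $H_0$. Then exchange partners between $J$ of its $(+,-)$ pairs and $J$ of its $(-,+)$ pairs. This is possible because $H_0+J$ is a feasible count. Each of the two matchings is uniform given its count. So the first is uniform, and the second has the required law.

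The exchanges alter the cell's contribution to $T^\circ$ by
$$
\sum_{l\le J}(r_l^+-r_l^-)(s_l^+-s_l^-),
$$
where the four lists are independent samples without replacement from the four classes. Given $J$, the mean of this sum is $J\delta_r\delta_s$, where $\delta_r$ and $\delta_s$ are the differences between the class means. Each class has at least $J$ elements, so distinct summands have covariance $O(1/J)$. The conditional variance is thus $O(J)$, and the total variance is $O(\eta m_u)$.

Let $x_\pm$ and $y_\pm$ be the class sizes. Since $r$ and $s$ sum to zero in the cell,
$$
\sum_{i\in u}r_iX_i=\frac{2x_+x_-\delta_r}{m_u},\qquad \sum_{i\in u}s_iY_i=\frac{2y_+y_-\delta_s}{m_u}.
$$
Also $\operatorname{Var}H_0=x_+x_-y_+y_-/\{m_u^2(m_u-1)\}$. Hence $4\delta_r\delta_s\operatorname{Var}H_0$ equals the cell's term in $D^*$. If a class is empty, that term and $J$ both vanish. Summing over cells gives
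$$
T^\circ=T_0+\eta D^*+O_P(\sqrt{n\eta}+n\eta^2),
$$
where $T_0$ is the statistic for the uniform matchings.

*Normal approximation.* A cell's contribution to $T_0$ has mean zero and variance $\sigma_u^2$. For $m_u\ge3$ and $\sigma_u>0$, Theorem 6.1 of Goldstein [2007] bounds its Wasserstein-1 distance from $N(0,\sigma_u^2)$ by an absolute constant times
$$
\frac{\sum_{i\in u}|r_i|^3\sum_{i\in u}|s_i|^3}{(m_u-1)\sigma_u^2}\le\|r\|_\infty\|s\|_\infty\lesssim1 .
$$
In the other cases the distance is trivially $O(1)$. Coupling the at most $q^k$ cells independently gives $T_0=\sigma N+O_P(q^k)$.

Finally, under the uniform matchings, $D^\circ$ and $Q^\circ$ have variance $O(n)$. Their means are $D^*$ and $\sigma^2$ with $m_u$ in place of $m_u-1$, a change of $O(1)$ per cell. There are $O_P(n\eta)$ exchanges, and each changes these statistics by $O(1)$. ∎

**Completion of the proof.** Recall that $n\eta^2\lesssim\Lambda=o(n)$ and $q^k\le\sqrt\Lambda$. Inequality (2) and Lemmas 9 and 11 give
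$$
T(\operatorname{sel}(T))=\sigma N+\eta D^*+O_P\big(\Lambda+(n\Lambda)^{1/4}\big).
$$
By Theorem 4(i) and Lemma 9, $D-D^\circ$ and $Q-Q^\circ$ are $O_P(\sqrt{n\Lambda})$. By Lemma 11, the same bound holds for $D-D^*$ and $Q-\sigma^2$.

Cauchy–Schwarz gives $D^*\le\sum_u\sigma_u\sqrt{2m_u}\le\sigma\sqrt{2m}$. By Lemma 10 and boundedness of the residuals, $D\asymp Q\asymp\sigma^2\asymp n$ with probability tending to one. It follows that $\sqrt Q-\sigma=O_P(\sqrt\Lambda)$. Also $\eta(D-D^*)=O_P(\Lambda)$. Therefore
$$
\widehat\theta-\theta=\frac{T(\operatorname{sel}(T))-\eta D}{D}=\widehat{\rm se}\cdot N+O_P\Big(\frac\Lambda n+\frac{(\Lambda/n)^{1/4}}{\sqrt n}\Big).\qquad∎
$$

### D Proof of Theorem 6

Write $n$ for the total sample size, which affects only constants. In each of three constructions, we compare a uniform distribution, which has $\theta=0$, with a mixture of distributions that share one value $\theta_1$.

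Suppose the likelihood ratio of the sample has second moment at most $e^2$. Then an event of null probability at most $0.1$ has mixture probability at most $e\sqrt{0.1}<0.9$. So every estimator errs by at least $|\theta_1|/2$, with probability at least $0.1$, under one of these distributions.

*The parametric term.* Take $P(x,y)=(1+\rho xy)/4$ with $\rho=1/(2\sqrt n)$, and let $Z$ be independent of $(X,Y)$. Then $\theta_1\ge\rho$, the overlap is at least $1/8$, and the second moment is $(1+\rho^2)^n\le e^{1/4}$.

*The search term.* We hide weak common neighbors, in the spirit of Ren et al. [2015]. Use two symbols $\pm1$ for $Z$. Choose one index uniformly from each of $k$ disjoint groups of size $\lfloor p/k\rfloor$, and call the resulting set $S$. Take the density with respect to the uniform law to be
$$
\prod_{j\in S}\Big(1+\rho z_j\frac{x+y}2\Big),\qquad\rho^2=\min\Big\{\frac{\log p}{3n},\frac1{5k}\Big\}.
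$$
This is an Ising model with separator $S$, degree at most $k+1$, and $\theta_1=\frac k4\log(1-\rho^2)$. Put $\ell_\pm=\prod_{j\in S}(1\pm\rho Z_j)$. With expectation under the uniform law, the overlap is
$$
\tfrac14\mathbb E\min(1,\ell_+,\ell_-)\ge\tfrac14\Big(1-\sqrt{(1+\rho^2)^k-1}\Big)\ge\tfrac18 .
$$
For an independent copy $S'$ of $S$, the second moment is at most
$$
\mathbb Ee^{n\rho^2|S\cap S'|}\le\exp\big(kp^{1/3}/\lfloor p/k\rfloor\big)\le e^2 .
$$

*The cell term.* We use random signs, as in Paninski [2008]. Let $S=[k]$, let $Z$ be uniform, and draw independent uniform signs $\xi_u$ for $u\in[q]^k$. Set
$$
P(x,y\mid z)=\tfrac14\Big(1+\rho\,\xi_{z_S}\frac{x+y}2\Big),\qquad\rho^2=\min\{q^{k/2}/n,\ 1/4\}.
$$
The odds ratio is constant, so (1) holds with $\theta_1=\frac14\log(1-\rho^2)$. The overlap is $(1-\rho)/4\ge1/8$. The second moment is
$$
\mathbb E\Big(1+\frac{\rho^2}{2q^k}\sum_u\xi_u\xi_u'\Big)^n\le\exp\Big(\frac{n^2\rho^4}{8q^k}\Big)\le e^{1/8}.
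$$
Taking the largest of the three values of $|\theta_1|$ proves the theorem. ∎

### E Proof of Theorem 7

Constants here may depend on $k,q,\tau$ and $C$. Let $\pi_U\in\mathbb R^4$ be the conditional law of $(X,Y)$ given $Z_U$, and put $\Gamma(U)=\mathbb E\|\pi_U\|^2\in[0,1]$. As a function of the table $P_U$, this is 2-Lipschitz in $\ell_1$. Let $j_n=\lceil\log n/(20k\log q)\rceil$.

On the first half of the data, start from $O=\emptyset$. While adding some set of at most $2k$ variables raises the plug-in value of $\Gamma(O)$ by more than $1/j_n$, add that set to $O$. There are at most $j_n$ additions, so $q^{|O|+2k}\lesssim n^{1/10}$. On the second half, compute $t(U)=\theta_{\rm MH}(O\cup U)$ and return $t(\operatorname{sel}(t))$. The running time is polynomial in $n$.

Apply (4) with a union bound over all sets of size at most $2k(j_n+1)$. With probability tending to one, all the plug-in values of $\Gamma$ have error $o(1/j_n)$. Hence
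$$
\mathbb E\|\pi_{O\cup U}-\pi_O\|^2=\Gamma(O\cup U)-\Gamma(O)\le2/j_n\qquad\text{for all }|U|\le2k. \tag{13}
$$
Condition on such a set $O$, and define
$$
g(v)=\frac{v_{++}v_{--}-e^{4\theta}v_{+-}v_{-+}}{\sum_{x,y}v_{xy}}.
$$
This function is smooth near the probability simplex and homogeneous of degree one. For $U=S\cup V$ and $\pi=\pi_{O\cup U}$, we have $g(\pi)=0$, and so $\nabla g(\pi)\cdot\pi=0$. Taylor expansion in each $(O\cup U)$-cell, of size $n_u$, gives
$$
(\widehat F_+-e^{4\theta}\widehat F_-)(O\cup U)=\frac1n\sum_i\partial_{X_iY_i}g\big(\pi_{O\cup U}(Z_i)\big)+O\Big(\frac1n\sum_un_u\|\widehat\pi_u-\pi_u\|^2\Big).
$$
By Hoeffding's inequality and a union bound over cells and sets $V$, the remainder is uniformly $O_P(n^{-9/10}\log n)$.

The summands in the first term are bounded and centered, so that term is $O_P(n^{-1/2})$ for $U=S$. By (13), the difference between the summands for $U$ and for $S$ has variance $O(1/j_n)$. Bernstein's inequality bounds the difference of the averages, uniformly in $V$, by
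$$
O_P\Big(\sqrt{\frac{\log n}{nj_n}}+\frac{\log n}n\Big)=O_P(n^{-1/2}).
$$
By (4), $\widehat F_-(O\cup U)\ge\tau^2/2$ for all these sets with probability tending to one. Thus $\max_V|t(S\cup V)-\theta|=O_P(n^{-1/2})$, and (2) finishes the proof. ∎

### F Proof of Corollary 8

In case (i), all four conditional probabilities are bounded below whenever both fields are bounded. This gives Assumption 2, and Theorem 5 applies with $q=2$.

In case (ii), keep the observations with $X_a,X_b\in\{0,1\}$. Each is kept with probability at least $4\tau$, and we condition on their number. Put $X=2X_a-1$ and $Y=2X_b-1$. The factorization (1) then holds, on a countable alphabet, with $\theta=\theta_{ab}/4$.

Replace each $Z_j$ by $\min(Z_j,\lceil\log n\rceil)$. Every coordinate is stochastically dominated by a Poisson variable with bounded mean. With probability tending to one, no separator coordinate in the sample reaches the cutoff. Conditioning on this event keeps the observations independent, multiplies $\varphi$ by a function of $z_S$, and lowers the overlap by at most $o(1)$. Merging values of coordinates outside $S$ preserves (1) and cannot lower the overlap.

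Theorem 5 therefore applies with $\tau/2$ and $q=\lceil\log n\rceil+1$. For these values, $\Lambda=O(\log p+(\log n)^{2k+1})=o(\sqrt n)$. ∎
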